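# A SUBTRACTION-FREE FAST ELIMINATION FOR M-MATRICES OF DISPLACEMENT RANK TWO, WITH AN APPLICATION TO A RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonsingular $N\times N$ M-matrix such that $\Lambda S-S\Lambda$ has rank at most two, where $\Lambda$ is diagonal with distinct real entries. Given a triplet representation of $S$ and the gaps between the entries of $\Lambda$, we compute $\det S$ and $S^{-1}b$, for $b\geqslant0$, with $O(N^2)$ arithmetic operations (ops) and no subtraction. If $S$ is irreducible, the whole inverse is obtained at the same cost. Barring overflow and underflow, the entrywise relative errors are bounded in terms of $N$ and the machine precision only.

Matrices of this kind arise in the fast Newton method of Bini, Iannazzo and Poloni for the Riccati equation of transport theory. We give a subtraction-free form of that iteration which costs $O(n^2)$ ops per step and whose rounding errors grow at most linearly with the number of steps. For quadrature rules that are exact on linear functions, and for a machine precision small enough with respect to $n$, the entrywise error bound is independent of the nodes and of the physical parameters. It includes the critical case, even without a shift.

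**Key words.** M-matrix, displacement rank, Loewner matrix, GTH algorithm, entrywise relative accuracy, nonsymmetric algebraic Riccati equation, Newton's iteration

**AMS subject classifications.** 65F05, 65G50, 15A24, 15B48

## 1. Introduction.

We are concerned with the linear algebra behind the equation

$$XCX-XE-AX+B=0, \tag{1.1}$$

whose $n\times n$ coefficients have the form

$$A=\Delta-\widetilde eq^T,\quad B=\widetilde ee^T,\quad C=\widetilde qq^T,\quad E=D-\widetilde qe^T. \tag{1.2}$$

Here $e,\widetilde e,q,\widetilde q$ are positive vectors, and $\Delta$, $D$ are diagonal with entries $0<\delta_1<\dots<\delta_n$ and $0<d_1<\dots<d_n$. We set

$$w_i^-=\frac{q_i\widetilde e_i}{\delta_i},\qquad w_j^+=\frac{\widetilde q_je_j}{d_j},\qquad \kappa=1-\sum_iw_i^--\sum_jw_j^+, \tag{1.3}$$

and assume that $\kappa\geqslant0$. Then (1.1) is associated with an irreducible M-matrix and has a minimal positive solution $X$. In transport theory [20] one has

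$$e_i=\widetilde e_i=1,\quad q_i=\widetilde q_i=\frac{c_i}{2\omega_i},\quad \delta_i=\frac1{c\omega_i(1+\alpha)},\quad d_i=\frac1{c\omega_i(1-\alpha)}, \tag{1.4}$$

where $0<c\leqslant1$ and $0\leqslant\alpha<1$. The numbers $1>\omega_1>\dots>\omega_n>0$ and $c_i>0$, with $\sum c_i=1$, are the nodes and weights of a quadrature rule. The choice $(c,\alpha)=(1,0)$ is called the critical case.

D. A. Bini, B. Iannazzo and F. Poloni [3] showed that a Newton step for (1.1), or equivalently a step of the iteration of L.-Z. Lu [22], can be performed in $O(n^2)$ ops. The matrix $S$ that they factor has two properties: it is an M-matrix, and $DS-SD$ has rank at most two. Each property has its own version of Gaussian elimination.

The displacement structure gives the $O(N^2)$ algorithm of I. Gohberg, T. Kailath and V. Olshevsky (GKO) [11], adapted to singular displacement operators in [3, 4, 26]. This algorithm recovers the entries as differences of products, so it is exposed to cancellation. Its stabilized variants come with normwise bounds [13].

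The sign structure gives the algorithm of W. Grassmann, M. Taksar and D. Heyman (GTH) [12, 1]. It never subtracts, and it computes every entry with a small relative error whatever the condition number [25]. It underlies the entrywise accurate Riccati solvers of [28, 24, 27] and the recent toolbox [19]. Its cost, however, is $O(N^3)$ ops. The decoupled doubling algorithm of [18] exploits low-rank coefficients, but applies GTH to matrices whose order doubles at each step.

Since the matrix of [3] has both properties, we ask whether a single algorithm can have the cost of GKO and the accuracy of GTH. Accurate elimination formulas are known for displacement rank one, where all minors are products [5]. We know of no such result for M-matrices of displacement rank two. Among general methods, the subtraction-free star–mesh elimination used in [9] is cubic. The entrywise solver of [8] for symmetric diagonally dominant M-matrices is almost linear in the number of nonzero entries, but it is randomized and approximate, and its cost depends on the range of the entries.

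We answer the question affirmatively for every nonsingular M-matrix $S$ with $\operatorname{rank}(\Lambda S-S\Lambda)\leqslant2$, where $\Lambda$ is diagonal with distinct real entries (Theorem 5.2). As for GTH, the input is a triplet representation, to which we add the gaps between the nodes. A system with nonnegative right-hand side is solved in $O(N^2)$ subtraction-free ops, with entrywise relative error $O(\varepsilon N^2\log N)$, where $\varepsilon$ is the machine precision. For irreducible $S$, all the $N^2$ entries of $S^{-1}$ are computed in $O(N^2)$ ops, with error $O(\varepsilon N^3\log N)$.

The proof rests on two facts. First, the signs force an irreducible $S$ to be a scaled Loewner matrix of *monotone* data, up to a change of nodes. Second, the increments of these data obey a subtraction-free recurrence under elimination.

We then remove the subtractions from the rest of Newton's iteration. For sufficiently small $\varepsilon$, the resulting algorithm stops after $k\leqslant\lceil\log_2(1/\varepsilon)\rceil$ steps of $O(n^2)$ ops each. It returns $X$ with entrywise relative error $O(\Gamma(k+1)\,\varepsilon n^2\log 2n)$, where $\Gamma$ is an explicit function of the data (Theorem 6.3). For (1.4) one has $\Gamma\leqslant4$ for all $c$ and $\alpha$, as soon as the quadrature rule is exact on linear functions. Hence the errors of order $\sqrt\varepsilon$ reported in [3] for the unshifted iteration in the critical case can be avoided without a shift.

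A different fast and highly accurate approach to (1.4) is due to V. Mehrmann and H. Xu [23], who express $X$ through the roots of a secular equation. We use their formula in our analysis, but the algorithm computes no roots. Our results are worst-case bounds, and we make no experimental comparison.

Section 2 fixes the notation. Section 3 reduces the Newton step to a Loewner system, and Section 4 solves such systems. General M-matrices of displacement rank two are treated in Section 5. Section 6 contains the error analysis of the iteration, Section 7 adds a shift, and Section 8 lists some open points.

## 2. Preliminaries.

Inequalities between arrays are entrywise. We write $|p|$ for the sum of the entries of a nonnegative vector $p$. A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries. It is a *nonsingular M-matrix* if it has a nonnegative inverse. In that case its principal submatrices and Schur complements are nonsingular M-matrices too.

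A *triplet representation* of an M-matrix $S$ consists of its off-diagonal entries, a vector $z>0$ such that $Sz\geqslant0$, and the vector $Sz$. An algorithm is *subtraction-free* if it only adds, multiplies and divides nonnegative numbers.

For nonnegative arrays we write

$$\widehat x\approx_\eta x\quad\text{if}\quad \exp(-\eta)\,x\leqslant\widehat x\leqslant\exp(\eta)\,x,$$

and we say that $\widehat x$ has *error* $\eta$. Errors add under products and quotients, and the error of a sum is at most the largest error of its terms. We assume that each floating point operation has error $\varepsilon\leqslant1/4$, and that overflow and underflow do not occur.

All the partial sums of $N$ numbers can be formed with fewer than $2N$ additions and depth at most $\nu=2\lceil\log_2N\rceil$. To do so, add the numbers in pairs, recurse, and fill in the odd positions. Sums are always computed in this way, so that they introduce an error of at most $\nu\varepsilon$. With left-to-right summation, all the bounds below hold with $\log N$ replaced by $N$.

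For Z-matrices with nonnegative row sums, $\widehat T\approx_\eta T$ means that the relation holds for the moduli of the off-diagonal entries and for the row sums.

**Lemma 2.1.** *Let $T$ be a nonsingular $N\times N$ Z-matrix with nonnegative row sums, and let $\widehat T\approx_\eta T$. Then:*

1. *$\det\widehat T\approx_{N\eta}\det T$ and $\widehat T^{-1}\approx_{(2N-1)\eta}T^{-1}$;*
2. *the Schur complements obtained by eliminating the first $m$ indices are related by $\approx_{(2m+1)\eta}$.*

*Proof.* Part 1 is known [25, 2]; see also [19, Section 2.2]. It holds because the determinant and the cofactors are homogeneous polynomials, with nonnegative coefficients, in the row sums $s_i$ and the numbers $-T_{ij}$, $i\ne j$.

For part 2, let $K=\{1,\dots,m\}$. Then $\widehat T_{KK}\approx_\eta T_{KK}$. The Schur complement has off-diagonal moduli $-T_{ij}+T_{iK}T_{KK}^{-1}T_{Kj}$ and row sums $s_i-T_{iK}T_{KK}^{-1}s_K$. Both are sums of nonnegative terms, and part 1 applies to $T_{KK}$. □

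We now define the main class of matrices. Take *gaps* $\gamma_i>0$ and *increments* $h_i\geqslant0$ for $1\leqslant i<N$, and vectors $a>0$, $s\geqslant0$ in $\mathbb R^N$. The *Loewner M-matrix* $T=\mathcal L(\gamma,h,a,s)$ is the symmetric matrix with row sums $s$ and

$$T_{ij}=-a_ia_j\,\frac{h_i+\dots+h_{j-1}}{\gamma_i+\dots+\gamma_{j-1}},\qquad i<j. \tag{2.1}$$

If $x_{i+1}-x_i=\gamma_i$ and $y_{i+1}-y_i=h_i$, the fraction in (2.1) is the divided difference $(y_j-y_i)/(x_j-x_i)$. The parameters are subject to sign conditions only. Therefore rounded parameters still define a Loewner M-matrix exactly, and an error $\eta$ in all of them gives an error $4\eta$ in $T$.

## 3. Newton's method.

The minimal solution has the form $X_{ij}=u_iv_j/(\delta_i+d_j)$, where $u=\widetilde e+X\widetilde q$ and $v=e+X^Tq$. We work with the scaled generators $p_i=q_iu_i/\delta_i$ and $r_j=\widetilde q_jv_j/d_j$. They satisfy

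$$\begin{bmatrix}p\\ r\end{bmatrix}=\begin{bmatrix}w^-\\ w^+\end{bmatrix}+Q(p,r), \tag{3.1}$$

where the bilinear map $Q$ is given by

$$Q(p,r)_i=p_i\sum_j\frac{d_jr_j}{\delta_i+d_j},\qquad Q(p,r)_{n+j}=r_j\sum_i\frac{\delta_ip_i}{\delta_i+d_j}.$$

Observe that $|Q(p,r)|=|p||r|$. Up to the scaling, Lu's iteration is Newton's method for (3.1) started at $(w^-,w^+)$. By [3, Theorems 3.1 and 5.1], which rely on [15], it converges monotonically to the generators of the minimal solution.

Along with the iterate $(p,r)$ we carry the last Newton increment $(f,g)$ and three scalars. A *state* is a tuple $\mathcal S=(p,r,f,g,\sigma,\tau,\kappa)$ whose components are positive, except that $\kappa$ may vanish. It is *consistent* if

$$\sigma+|p|=\tau+|r|=1 \tag{3.2}$$

and

$$\sigma\tau=\kappa+\rho,\qquad\text{where }\rho=|f||g|. \tag{3.3}$$

To a state we attach the functions

$$\Phi(z)=\sigma+\sum_i\frac{p_iz}{z+\delta_i},\qquad \Psi(z)=\tau+\sum_j\frac{r_jz}{z+d_j}, \tag{3.4}$$

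and the vectors $V,W\in\mathbb R^{2n}$ defined by

$$V_i=p_i\Psi(\delta_i),\qquad V_{n+j}=r_j\Phi(d_j),\qquad W=V+Q(f,g). \tag{3.5}$$

Under (3.2) one has $V=[p;r]-Q(p,r)$. Hence the equality $W=[w^-;w^+]$ says that the residual of (3.1) is $Q(f,g)$. This is the familiar expression of the Newton residual for a quadratic equation [17].

Let $T$ be the symmetric $2n\times2n$ matrix whose only nonzero off-diagonal entries and whose row sums are

$$T_{i,n+j}=T_{n+j,i}=-\frac{p_ir_j}{\delta_i+d_j},\qquad s_i=\frac{\tau p_i}{\delta_i},\qquad s_{n+j}=\frac{\sigma r_j}{d_j}. \tag{3.6}$$

It is nonsingular since $s>0$. After the first $n$ indices are reversed, $T$ is a Loewner M-matrix. Its nodes are

$$-\delta_n<\dots<-\delta_1<d_1<\dots<d_n, \tag{3.7}$$

its vector $a$ is $(p_n,\dots,p_1,r_1,\dots,r_n)$, and its increments are zero except for $h_n=1$.

We define $\mathcal S'=\operatorname{Step}(\mathcal S)$ by solving $T\xi=Q(f,g)$ and setting

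$$\begin{gathered}
f'_i=\frac{p_i\xi_i}{\delta_i},\qquad g'_j=\frac{r_j\xi_{n+j}}{d_j},\qquad p'=p+f',\qquad r'=r+g',\\
\sigma'=\frac{\kappa+\sigma|g'|}{\tau},\qquad \tau'=\frac{\kappa+\tau|f'|}{\sigma},\qquad\kappa'=\kappa.
\end{gathered} \tag{3.8}$$

**Lemma 3.1.** *If $\mathcal S$ is consistent, then $\mathcal S'$ is a consistent state with $W'=W$, and*

$$\rho'\leqslant\frac{\rho^2}{4(\kappa+\rho)}. \tag{3.9}$$

*If moreover $W=[w^-;w^+]$, then $(p',r')$ is the Newton iterate for (3.1) that follows $(p,r)$.*

*Proof.* Since $Q(f,g)>0$, we have $\xi>0$, so $\mathcal S'$ is a state. The Jacobian $R$ of (3.1) acts by

$$R[f';g']=[f';g']-Q(f',r)-Q(p,g').$$

By (3.2), its diagonal entries are $\Psi(\delta_i)$ and $\Phi(d_j)$. By (3.6), those of $T$ are $\Psi(\delta_i)p_i/\delta_i$ and $\Phi(d_j)r_j/d_j$. Comparing the off-diagonal entries as well gives $T=R\operatorname{diag}(\Delta^{-1}p,D^{-1}r)$. Therefore

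$$R[f';g']=Q(f,g). \tag{3.10}$$

This proves the last assertion. Summing the entries of (3.10) yields

$$\tau|f'|+\sigma|g'|=\rho=\sigma\tau-\kappa. \tag{3.11}$$

It follows that $\sigma'=\sigma-|f'|$ and $\tau'=\tau-|g'|$, and then that $\sigma'\tau'=\kappa+|f'||g'|$. Thus $\mathcal S'$ is consistent. By bilinearity,

$$W'=[p;r]-Q(p,r)+R[f';g']=W.$$

Finally, the inequality between the arithmetic and geometric means in (3.11) gives $\sigma\tau\rho'\leqslant\rho^2/4$, which is (3.9). □

The initial state is

$$p=f=w^-,\quad r=g=w^+,\quad\sigma=\kappa+|w^+|,\quad\tau=\kappa+|w^-|. \tag{3.12}$$

It is consistent and has $W=[w^-;w^+]$. Repeating (3.8) therefore reproduces Lu's iteration.

Algorithm 1 follows each step with a *normalization*. This operation maps any state to a consistent one and leaves consistent states unchanged. It has no effect in exact arithmetic, but Section 6 uses it to control the propagation of rounding errors.

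```
initialize the state by (3.12)
while |f||g| > ε²
    solve Tξ = Q(f,g) by Algorithm 2, with T as in (3.6)
    update the state by (3.8)
    % normalization
    (σ,p) = (σ,p)/(σ+|p|)
    (τ,r) = (τ,r)/(τ+|r|)
    (κ,f) = (κ,f)·στ/(κ+|f||g|)
end
return X_ij = ẽ_i e_j / ((δ_i+d_j) Ψ(δ_i) Φ(d_j))
```
**Algorithm 1:** Subtraction-free Newton iteration

Apart from the linear system, a step clearly takes $O(n^2)$ subtraction-free ops.

## 4. Fast Gaussian elimination without subtractions.

For a Loewner M-matrix, the GKO algorithm would update the generators $(a_j,a_jy_j)$ and recover the entries from the differences $y_j-y_i$. Relative accuracy is lost when $y_i$ and $y_j$ are close, even if the pivots are computed as in GTH.

That Schur complements inherit the displacement structure is classical [11]. The point of the next lemma is that the increments $h_j$ can be updated directly.

**Lemma 4.1.** *Let $T=\mathcal L(\gamma,h,a,s)$ be nonsingular. For $j\geqslant2$ put*

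$$\mu_j=\frac{h_1+\dots+h_{j-1}}{\gamma_1+\dots+\gamma_{j-1}},\qquad \pi_1=s_1+a_1\sum_{i\geqslant2}a_i\mu_i,$$

$$l_j=\frac{a_1a_j\mu_j}{\pi_1},\qquad\theta=\frac{a_1^2}{\pi_1},\qquad t_j=1+\theta\mu_j.$$

*Then $T_{11}=\pi_1$, and the Schur complement of $T_{11}$ is the Loewner M-matrix with gaps $\gamma_2,\dots,\gamma_{N-1}$ and parameters*

$$a_j'=a_jt_j,\qquad s_j'=s_j+l_js_1,\qquad h_j'=\frac{h_j+\theta\gamma_j\mu_j\mu_{j+1}}{t_jt_{j+1}}. \tag{4.1}$$

*Proof.* The formulas for $T_{11}$ and $s'$ express the row sums before and after the elimination. Choose $x_1=y_1=0$, so that $y_j=\mu_jx_j$, and put $y_j'=y_j/t_j$. For $2\leqslant i<j$,

$$t_it_j(y_j'-y_i')=y_jt_i-y_it_j=(y_j-y_i)+\theta\mu_i\mu_j(x_j-x_i). \tag{4.2}$$

Taking $j=i+1$ shows that the $h_i'$ are the increments of $y'$. Multiplying (4.2) by $a_ia_j/(x_j-x_i)$ gives

$$a_i'a_j'\,\frac{y_j'-y_i'}{x_j-x_i}=-T_{ij}+\frac{T_{i1}T_{1j}}{T_{11}},$$

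as required. □

There is no generator growth in this representation. Indeed $a_j'=a_j+l_ja_1$ and $\sum_jl_j\leqslant1$, so $|a'|\leqslant|a|$. Moreover $|h'|=y_N'-y_2'\leqslant y_N=|h|$.

Repeated use of the lemma gives Algorithm 2. It computes $T=L\operatorname{diag}(\pi_1,\dots,\pi_N)L^T$, where $L$ is unit lower triangular with $L_{jk}=-l_{jk}$, and it solves $T\xi=b$.

```
for k = 1:N                      % j ranges over k+1,...,N
    μ_j  = (h_k+...+h_{j-1})/(γ_k+...+γ_{j-1})
    π_k  = s_k + a_k Σ_j a_j μ_j
    l_jk = (a_k/π_k)(a_j μ_j)
    θ    = a_k (a_k/π_k)
    t_j  = 1 + θ μ_j
    h_j  = (h_j + γ_j (θ μ_j) μ_{j+1})/(t_j t_{j+1})    % j < N
    a_j  = a_j t_j
    s_j  = s_j + l_jk s_k
    b_j  = b_j + l_jk b_k
end
for k = N:-1:1
    ξ_k = b_k/π_k + Σ_{j>k} l_jk ξ_j
end
```
**Algorithm 2:** Fast subtraction-free elimination

The cost is $O(N^2)$ ops. With left-to-right sums, the factorization takes $8N^2+O(N)$ ops.

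**Theorem 4.2.** *Let $T=\mathcal L(\gamma,h,a,s)$ be nonsingular of order $N\geqslant2$, and let the parameters and $b\geqslant0$ be floating point numbers. Put $\eta=(27\nu+52)\varepsilon$. Then Algorithm 2 does not break down. It computes $T^{-1}b$ and $\det T=\prod_k\pi_k$ with error $N^2\eta$, and all the $\pi_k$ and $l_{jk}$ with error $2N^2\eta$.*

*Proof.* Let $\widehat T_k$ be the matrix defined exactly by the parameters stored at the start of step $k$. Regard these parameters and the stored right-hand side as exact. The errors made during the step, in units of $\varepsilon$, are at most the following.

| $\mu_j$ | $\pi_k$ | $l_{jk}$, $\theta\mu_j$ | $t_j$ | new $a_j,s_j,b_j$ | new $h_j$ |
|---|---|---|---|---|---|
| $2\nu+1$ | $3\nu+4$ | $5\nu+8$ | $5\nu+9$ | $5\nu+10$ | $17\nu+32$ |

Since $2(5\nu+10)+17\nu+32=27\nu+52$, formula (2.1) gives

$$\widehat T_{k+1}\approx_\eta\text{ the exact Schur complement of the first pivot of }\widehat T_k. \tag{4.3}$$

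By Lemma 2.1 all the $\widehat T_k$ are nonsingular, so all the pivots are positive.

Let $E_m$ bound the error in the solution of the stored system of order $m$, so that $E_1\leqslant\eta$. By (4.3) and Lemma 2.1, the last $m-1$ components have error at most $E_{m-1}+(2m-3)\eta+\eta$. The last term accounts for the updated right-hand side. Back substitution for the first component adds at most $(6\nu+10)\varepsilon\leqslant\eta$. Hence $E_m\leqslant E_{m-1}+(2m-1)\eta$, and $E_N\leqslant N^2\eta$.

For the determinant, the same argument gives the increment $m\eta$ in place of $(2m-1)\eta$.

Finally, let $T_k$ be the exact active matrix at step $k$. Propagate each relation (4.3) up to step $k$ by part 2 of Lemma 2.1. This shows that $\widehat T_k$ approximates $T_k$ with error

$$\sum_{m=0}^{k-2}(2m+1)\eta=(k-1)^2\eta.$$

The computed pivot and multipliers therefore have error at most $2(k-1)^2\eta+\eta\leqslant2N^2\eta$. □

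Computing the inverse by solving $N$ systems would cost $O(N^3)$ ops. An $O(N^2)$ inversion algorithm is given in [26], where the difficulty of recovering the diagonal is also discussed, but it is not subtraction-free. We combine the classical recurrences for the entries of an inverse [6] with the fact that $T^{-1}$ also comes from monotone data.

**Theorem 4.3.** *Under the hypotheses of Theorem 4.2, all the entries of $Z=T^{-1}$ can be computed in $O(N^2)$ subtraction-free ops, with error $9N^3\eta$.*

*Proof.* Let $\Lambda=\operatorname{diag}(x_i)$ and $Y=\operatorname{diag}(y_i)$. By (2.1),

$$\Lambda T-T\Lambda=a(Ya)^T-(Ya)a^T.$$

Put $\bar a=Za>0$ and $\bar y_i=(ZYa)_i/\bar a_i$. Multiplying the identity by $Z$ on both sides gives

$$(x_j-x_i)Z_{ij}=\bar a_i\bar a_j(\bar y_j-\bar y_i).$$

Since $Z\geqslant0$, the increments $\bar h_i=\bar y_{i+1}-\bar y_i$ are nonnegative.

Compute $\bar a$ and the factorization by Algorithm 2, and set $Z_{NN}=1/\pi_N$. For $k=N-1,\dots,1$, evaluate the following in order, using the symmetry of $Z$:

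$$Z_{k,k+1}=\sum_{i>k}l_{ik}Z_{i,k+1},\qquad \bar h_k=\frac{\gamma_kZ_{k,k+1}}{\bar a_k\bar a_{k+1}},$$

$$Z_{kj}=\bar a_k\bar a_j\frac{\bar h_k+\dots+\bar h_{j-1}}{\gamma_k+\dots+\gamma_{j-1}}\quad(j>k+1),\qquad Z_{kk}=\frac1{\pi_k}+\sum_{i>k}l_{ik}Z_{ki}.$$

The first and last formulas are entries of the identity $L^TZ=\operatorname{diag}(\pi_k)^{-1}L^{-1}$. Each value of $k$ costs $O(N)$ ops.

Let $E_k$ bound the errors of $Z_{ij}$ and $\bar h_i$ for $i,j\geqslant k$. By Theorem 4.2, each of the four formulas adds at most $2N^2\eta$ through $l$, $\pi$ or $\bar a$. Their own roundings add at most $(4\nu+9)\varepsilon\leqslant\eta$ in total. Thus $E_k\leqslant E_{k+1}+9N^2\eta$. Since also $E_N\leqslant9N^2\eta$, the bound follows. □

The numbers $-(x_j-x_i)T_{ij}$, $i<j$, are the $2\times2$ minors of the matrix with columns $a_i(1,y_i)^T$, and they are all nonnegative. From this viewpoint, (2.1) is an instance of the subtraction-free expansion of Plücker coordinates in a cluster [10, Section 1.2]. That expansion, and the algorithmic use of cluster transformations in [9], suggested our choice of parameters.

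## 5. M-matrices of displacement rank two.

The Loewner form may look special, but it is forced by the signs. In this section $\Lambda=\operatorname{diag}(x_1,\dots,x_N)$, with $x_1<\dots<x_N$ and $N\geqslant2$.

**Lemma 5.1.** *Let $S$ be an irreducible Z-matrix with $\operatorname{rank}(\Lambda S-S\Lambda)\leqslant2$, and let $z>0$ satisfy $Sz\geqslant0$. Then there is a positive diagonal matrix $F$ such that $FS\operatorname{diag}(z)$ is a Loewner M-matrix, possibly after a cyclic permutation of the indices. Its parameters and $F$ can be computed in $O(N)$ subtraction-free ops from the triplet representation and the gaps $x_{i+1}-x_i$.*

*Proof.* Put $P_{ij}=|x_i-x_j||S_{ij}|$, and let $[\cdot,\cdot]$ denote the determinant of two vectors in $\mathbb R^2$. The rank condition gives vectors $\mathsf g_i,\mathsf k_j\in\mathbb R^2$ such that

$$(x_i-x_j)S_{ij}=[\mathsf g_i,\mathsf k_j].$$

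By irreducibility none of them is zero. Taking $i=j$ shows that $\mathsf k_j=t_j\mathsf g_j$ with $t_j\ne0$. Hence

$$P_{ij}=t_j[\mathsf g_i,\mathsf g_j],\qquad P_{ji}=t_i[\mathsf g_i,\mathsf g_j]\qquad(i<j). \tag{5.1}$$

Thus $t_it_j>0$ whenever $S_{ij}\neq0$, and by irreducibility all the $t_j$ have the same sign. Exchanging the two coordinates of every $\mathsf g_i$ and negating the $t_j$ preserves (5.1). So we may assume that $t_j>0$, and then $[\mathsf g_i,\mathsf g_j]\geqslant0$ for $i<j$.

Suppose first that $P_{1N}>0$. By Cramer's rule and (5.1),

$$\mathsf g_i=\frac{P_{iN}}{P_{1N}}\mathsf g_1+\frac{P_{i1}}{P_{N1}}\mathsf g_N=\alpha_i\big((1-y_i)\mathsf g_1+y_i\mathsf g_N\big),$$

where

$$\alpha_i=\frac{P_{iN}}{P_{1N}}+\frac{P_{i1}}{P_{N1}}>0,\qquad y_i=\frac{P_{i1}}{\alpha_iP_{N1}}.$$

It follows that $[\mathsf g_i,\mathsf g_j]=\alpha_i\alpha_j(y_j-y_i)[\mathsf g_1,\mathsf g_N]$, so the sequence $y$ is nondecreasing. Put $\beta_j=P_{1j}+P_{Nj}=t_j\alpha_j[\mathsf g_1,\mathsf g_N]$. Then

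$$P_{ij}=\alpha_i\beta_j|y_j-y_i|\quad\text{for all }i,j.$$

Consequently $FS\operatorname{diag}(z)=\mathcal L(\gamma,h,a,s)$, with $\gamma_i=x_{i+1}-x_i$ and

$$h_i=\frac{P_{i,i+1}}{\alpha_i\beta_{i+1}},\qquad a_i=\beta_iz_i,\qquad F_{ii}=\frac{a_i}{\alpha_i},\qquad s_i=F_{ii}(Sz)_i. \tag{5.2}$$

These formulas use only the first and last rows and columns of $S$ and its superdiagonal.

Suppose now that $P_{1N}=0$. There is an index $k$ with $[\mathsf g_k,\mathsf g_{k+1}]>0$, since otherwise all the $\mathsf g_i$ would be parallel and $S$ would be diagonal. Let $x_*=(x_k+x_{k+1})/2$ and $\Lambda'=(x_*I-\Lambda)^{-1}$. The matrix

$$\Lambda'S-S\Lambda'=\Lambda'(\Lambda S-S\Lambda)\Lambda'$$

has rank at most two. The entries of $\Lambda'$ increase in the order $k+1,\dots,N,1,\dots,k$. In this order the corner entry is $S_{k+1,k}\ne0$, so the first case applies. The new gaps have the form $|x_i-x_j|/(|x_*-x_i||x_*-x_j|)$. Each of the three factors is a sum of old gaps and, possibly, of $\gamma_k/2$. □

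**Theorem 5.2.** *Let $S$ be a nonsingular M-matrix with $\operatorname{rank}(\Lambda S-S\Lambda)\leqslant2$. Suppose that a triplet representation of $S$, the gaps $x_{i+1}-x_i$ and a vector $b\geqslant0$ are given with error $O(\varepsilon)$. Then $O(N^2)$ subtraction-free ops suffice to compute:*

1. *$S^{-1}b$ and $\det S$, with error $O(\varepsilon N^2\log N)$;*
2. *if $S$ is irreducible, all the entries of $S^{-1}$, with error $O(\varepsilon N^3\log N)$.*

*The implied constants do not depend on $S$, $\Lambda$ or $b$.*

*Proof.* Let $S$ be irreducible. The formulas in the proof of Lemma 5.1 give $F$ and the parameters of $T=FS\operatorname{diag}(z)$ with error $O(\nu\varepsilon)$. The computed parameters define a Loewner M-matrix $\widehat T\approx_{O(\nu\varepsilon)}T$. By Lemma 2.1, replacing $T$ with $\widehat T$ causes an error $O(N\nu\varepsilon)$ in the inverse and in the determinant. Now apply Theorems 4.2 and 4.3 to $\widehat T$, and undo the scalings.

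If $S$ is reducible, its block triangular form with irreducible diagonal blocks is found from the zero pattern in $O(N^2)$ time. A diagonal block $S_{II}$ has displacement rank at most two with respect to $\Lambda_{II}$. Its gaps are sums of the given ones, and its triplet representation is obtained from

$$(S_{II}z_I)_i=(Sz)_i+\sum_{j\notin I}|S_{ij}|z_j.$$

Blocks of order one are trivial. Block back substitution is subtraction-free, and a block of order $N_I$ adds $O(N_I^2\nu\varepsilon)$ to the error. Summing over the blocks proves part 1, since $\det S$ is the product of the determinants of the blocks. □

Only the exact matrix is required to have displacement rank two. The rounded input need not have it.

## 6. Numerical stability of the iteration.

Accurate steps do not by themselves give an accurate iteration. A direct use of Lemma 2.1 would multiply the error by a factor of order $n$ at every step. Instead, we interpret the rounding errors as perturbations of the invariants $W$ and $\kappa$. For this we need to know how $X$ depends on the weights (1.3).

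Call $w=(w^-,w^+,\kappa)$ a *weight vector* if $w^\pm>0$, $\kappa\geqslant0$ and $|w|=1$. Attach its entries $w_l$ to the nodes $x_l=-\delta_i$, $d_j$ and $0$, respectively, and put

$$G_w(z)=\sum_l\frac{w_l}{z-x_l}.$$

The polynomial $G_w(z)\prod_l(z-x_l)$ is monic of degree $2n$. If $\kappa>0$, it has one zero strictly between any two consecutive nodes. By continuity, its zeros always satisfy

$$\lambda_1\leqslant\dots\leqslant\lambda_n\leqslant0\leqslant\lambda_{n+1}\leqslant\dots\leqslant\lambda_{2n}.$$

Define

$$\Phi_w(z)=\prod_{i=1}^n\frac{z+|\lambda_i|}{z+\delta_i},\qquad\Psi_w(z)=\prod_{j=1}^n\frac{z+\lambda_{n+j}}{z+d_j}.$$

The next lemma is a scalar Wiener–Hopf factorization; see [14] for the matrix version.

**Lemma 6.1.** *Let $p,r>0$ and $\sigma,\tau\geqslant0$ satisfy (3.2). Then $\bar w=(V,\sigma\tau)$ is a weight vector, and the functions (3.4) are $\Phi_{\bar w}$ and $\Psi_{\bar w}$.*

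*Proof.* The rational function $\Phi(z)\Psi(-z)/z$ behaves like $1/z$ at infinity. Its poles are at most simple, and its residues at $-\delta_i$, $d_j$ and $0$ are $V_i$, $V_{n+j}$ and $\sigma\tau$. Hence it equals $G_{\bar w}$, and $|\bar w|=1$.

The numerator of $\Phi$ is monic of degree $n$ and has real nonpositive zeros. For $\sigma>0$ this follows from the sign changes of $\Phi(z)/z$ between its poles, and for $\sigma=0$ it follows by continuity. The same holds for $\Psi$. So the zeros of $\Phi(z)$ are $\lambda_1,\dots,\lambda_n$, and those of $\Psi(-z)$ are the remaining ones. □

Apply the lemma to the limit of the exact iteration. By (3.9) we have $\rho\to0$, so in the limit $V=[w^-;w^+]$ and $\sigma\tau=\kappa$. This gives $u_i\Psi_w(\delta_i)=\widetilde e_i$ and $v_j\Phi_w(d_j)=e_j$, that is,

$$X_{ij}=\frac{\widetilde e_ie_j}{(\delta_i+d_j)\Psi_w(\delta_i)\Phi_w(d_j)}. \tag{6.1}$$

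In our notation, this is the explicit solution of Mehrmann and Xu [23].

Let $m=\min(\delta_1,d_1)$, and define

$$\Gamma(w)=\Big(\sum_l\frac{m^2w_l}{m^2+x_l^2}\Big)^{-1/2}\geqslant1,\qquad H(w,\bar w)=\big\|\sqrt w-\sqrt{\bar w}\big\|_2,$$

where square roots are taken entrywise. Up to normalization, $H$ is the Hellinger distance.

**Lemma 6.2.** *Let $w,\bar w$ be weight vectors, and put $\Gamma=\Gamma(w)$ and $H=H(w,\bar w)$. If $\Gamma H\leqslant1/2$, then for all $i,j$*

$$\Psi_{\bar w}(\delta_i)\Phi_{\bar w}(d_j)\approx_{7\Gamma H}\Psi_w(\delta_i)\Phi_w(d_j).$$

*Proof.* By continuity we may assume that both vectors are positive. Let $w(t)=(1-t)w+t\bar w$ and $\varphi=\frac{d}{dt}\sqrt{w(t)}$. For fixed $t$, write $G=G_{w(t)}$, let $\lambda_k$ be its zeros, and put

$$\beta_k=(-G'(\lambda_k))^{-1/2},\qquad\zeta_k=\beta_k\Big(\frac{\sqrt{w_l(t)}}{\lambda_k-x_l}\Big)_l.$$

The vectors $\zeta_k$ have unit length. They are orthogonal because, for $k\ne k'$,

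$$\sum_l\frac{w_l(t)}{(\lambda_k-x_l)(\lambda_{k'}-x_l)}=\frac{G(\lambda_k)-G(\lambda_{k'})}{\lambda_{k'}-\lambda_k}=0.$$

Differentiating $G(\lambda_k)=0$ with respect to $t$ gives $\dot\lambda_k=2\beta_k\zeta_k^T\varphi$. Since $\delta_i,d_j\geqslant m$, the inequalities of Cauchy–Schwarz and Bessel yield

$$\Big|\frac d{dt}\log\big(\Psi_{w(t)}(\delta_i)\Phi_{w(t)}(d_j)\big)\Big|\leqslant\sum_k\frac{|\dot\lambda_k|}{m+|\lambda_k|}\leqslant2\|\varphi\|_2\Big(\sum_k\frac{\beta_k^2}{m^2+\lambda_k^2}\Big)^{1/2}. \tag{6.2}$$

To bound the last sum, use the expansion $1/G(z)=z+z_0-\sum_k\beta_k^2/(z-\lambda_k)$, where $z_0$ is real. Taking imaginary parts at $z=\mathrm im$ gives

$$m+m\sum_k\frac{\beta_k^2}{m^2+\lambda_k^2}\leqslant\frac1{|\operatorname{Im}G(\mathrm im)|}=m\,\Gamma(w(t))^2.$$

So the right-hand side of (6.2) is at most $2\|\varphi\|_2\Gamma(w(t))$.

The quantity $1/\Gamma(w)$ is a weighted Euclidean norm of $\sqrt w$ with weights at most one. Hence $1/\Gamma(\bar w)\geqslant1/\Gamma-H\geqslant1/(2\Gamma)$. As $\Gamma(w(t))^{-2}$ is affine in $t$, we get $\Gamma(w(t))\leqslant2\Gamma$.

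Finally, Cauchy–Schwarz gives $(\sqrt{w_l}+\sqrt{\bar w_l})^2\leqslant w_l(t)/(t(1-t))$. Therefore

$$4\|\varphi\|_2^2=\sum_l\frac{(\bar w_l-w_l)^2}{w_l(t)}\leqslant\frac{H^2}{t(1-t)}.$$

Integrating (6.2) over $(0,1)$ gives the bound $2\pi\Gamma H\leqslant7\Gamma H$. □

**Theorem 6.3.** *Consider (1.1)–(1.3) with $\kappa\geqslant0$, and let $\Gamma=\Gamma(w)$. Suppose that $e$, $\widetilde e$, $\delta$, $d$, $w=(w^-,w^+,\kappa)$ and the gaps of (3.7) are given with error $O(\varepsilon\log2n)$. Suppose also that $\Gamma\varepsilon n^2\log(2n)\log(1/\varepsilon)$ is below a sufficiently small constant. Then Algorithm 1 stops after*

$$k\leqslant\min\Big\{\Big\lceil\log_2\frac1\varepsilon\Big\rceil,\ \Big\lceil\log_4\frac1\kappa\Big\rceil+\Big\lceil\log_2\log_2\frac2\varepsilon\Big\rceil\Big\} \tag{6.3}$$

*steps, where the second bound is omitted if $\kappa=0$. Each step takes $O(n^2)$ subtraction-free ops. Every entry of the minimal solution is returned with error*

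$$O\big(\Gamma\,(k+1)\,\varepsilon n^2\log2n\big).$$

*All the constants depend only on the constant in the input error.*

*Proof.* Here $N=2n$, so $\nu=O(\log 2n)$.

*Backward error.* We claim that the state stored after $k$ steps approximates a consistent state $\mathcal S_k$ with error $O(\nu\varepsilon)$, uniformly in $k$. We also claim that $\mathcal S_0$ is the exact state (3.12), and that

$$\mathcal S_{k+1}\approx_{\eta/2}\operatorname{Step}(\mathcal S_k),\qquad\eta=O(n^2\nu\varepsilon), \tag{6.4}$$

with $\eta$ independent of $k$.

The claim on $\mathcal S_0$ is clear. Suppose that $\mathcal S_k$ has been constructed. The parameters and the right-hand side passed to Algorithm 2 approximate those of $\mathcal S_k$ with error $O(\nu\varepsilon)$. By Lemma 2.1 and Theorem 4.2, the computed $\xi$ has error $O(n^2\nu\varepsilon)$. The state $\widetilde{\mathcal S}$ computed from (3.8) thus approximates $\operatorname{Step}(\mathcal S_k)$ with error $O(n^2\nu\varepsilon)$.

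Define $\mathcal S_{k+1}$ as the *exact* normalization of $\widetilde{\mathcal S}$. It is consistent. The stored state differs from it only by the roundings of the normalization, which are $O(\nu\varepsilon)$ regardless of the earlier errors. The normalization multiplies errors by at most $7$, and it fixes $\operatorname{Step}(\mathcal S_k)$ by Lemma 3.1. This proves (6.4).

By (3.5), the entries of $W$ and the number $\rho$ are quadratic forms in the state with nonnegative coefficients. Lemma 3.1 and (6.4) therefore give

$$(W_k,\kappa_k)\approx_{k\eta}w,\qquad\rho_{k+1}\leqslant\exp(\eta)\,\frac{\rho_k^2}{4(\kappa_k+\rho_k)}. \tag{6.5}$$

*Number of steps.* Let $k_*=\lceil\log_2(1/\varepsilon)\rceil$. By the smallness assumption, $(k_*+1)\eta\leqslant\log2$, and the computed value of $|f||g|$ is within a factor $2$ of $\rho_k$. Since $\rho_0\leqslant1/4$, (6.5) gives $\rho_k\leqslant4^{-k}/2$ for $k\leqslant k_*$. Hence the loop ends after at most $k_*$ steps.

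If $\kappa>0$, then (6.5) also gives

$$\frac{\rho_{k+1}}{2\kappa}\leqslant\Big(\frac{\rho_k}{2\kappa}\Big)^2,\qquad k<k_*.$$

The ratio $\rho_k/(2\kappa)$ is at most $1/4$ after $\lceil\log_4(1/\kappa)\rceil$ steps. After $j$ further steps we have $\rho\leqslant2\cdot4^{-2^j}$, which is at most $\varepsilon^2/2$ when $2^j\geqslant\log_2(2/\varepsilon)$. This proves (6.3).

*Forward error.* At termination $\rho_k\leqslant2\varepsilon^2$. Consider the weight vectors $w'=(W_k,\kappa_k)$ and $\bar w=(V_k,\sigma_k\tau_k)$. By (6.5),

$$H(w,w')\leqslant\exp(k\eta/2)-1\leqslant k\eta.$$

By (3.3) and (3.5),

$$H(w',\bar w)^2\leqslant\|w'-\bar w\|_1=2\rho_k\leqslant4\varepsilon^2.$$

Thus $H(w,\bar w)\leqslant k\eta+2\varepsilon$, which is at most $1/(2\Gamma)$ by the smallness assumption. By Lemma 6.1, the last line of Algorithm 1 evaluates (6.1) with $\bar w$ in place of $w$, and it does so with error $O(\nu\varepsilon)$. By Lemma 6.2, the total error is at most $7\Gamma(k\eta+2\varepsilon)+O(\nu\varepsilon)$. □

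**Corollary 6.4.** *For the coefficients (1.4), put $\bar\omega=\sum_ic_i\omega_i$. Then $\Gamma\leqslant2/\bar\omega$ for all $c$ and $\alpha$. In particular, $\Gamma\leqslant4$ if the quadrature rule is exact for linear functions on $[0,1]$.*

*Proof.* Here $w_i^-=cc_i(1+\alpha)/2$, $w_i^+=cc_i(1-\alpha)/2$, $\kappa=1-c$ and $m=\delta_1$. Dropping the terms with $w^+$ gives

$$\Gamma^{-2}\geqslant1-c+\frac c2\sum_i\frac{c_i\omega_i^2}{\omega_i^2+\omega_1^2}\geqslant1-c+\frac c4\sum_ic_i\omega_i^2\geqslant\frac{\bar\omega^2}4.$$

For a rule that is exact on linear functions, $\bar\omega=1/2$. □

The input required by Theorem 6.3 is available when $c$, $\alpha$ and the $\omega_i$ are floating point numbers and the $c_i$ are known with error $O(\varepsilon)$. The only differences to be formed are $1-c$, $1-\alpha$ and $\omega_i-\omega_{i+1}$, and their operands are exact.

There is no conflict with the $\sqrt\varepsilon$ sensitivity of the critical case [15]. Changing $\kappa$ from $0$ to $\varepsilon$ moves $w$ by a distance $H\geqslant\sqrt\varepsilon$. By (6.5), the rounding errors of Algorithm 1 perturb every weight, including $\kappa$, only in the relative sense.

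## 7. Shift technique.

In the critical case a shift is not needed for accuracy, but it reduces the number of steps. We use a double shift, an idea found in [16] and applied to (1.4) in [21]. In terms of weights it has a short description.

Let $(c,\alpha)=(1,0)$, so that $d_i=\delta_i$ and $G_w(z)=\sum_ic_iz/(z^2-\delta_i^2)$. Put $\vartheta=\delta_1/2$, and define the weight vector $\widetilde w$ by

$$\widetilde w_i^\pm=\frac{c_i}2\,\frac{(\delta_i-\vartheta)(\delta_i+\vartheta)}{\delta_i^2},\qquad\widetilde\kappa=\vartheta^2\sum_i\frac{c_i}{\delta_i^2}.$$

No subtraction is needed, since $\delta_i-\vartheta$ is $\delta_1/2$ plus a sum of gaps. Comparing residues gives

$$G_{\widetilde w}(z)=G_w(z)\,\frac{z^2-\vartheta^2}{z^2}.$$

Thus the zeros $\lambda_n=\lambda_{n+1}=0$ move to $\mp\vartheta$, and the other zeros stay fixed. Let $\widetilde X$ be the minimal solution of (1.1)–(1.2) with $e_i=\widetilde e_i=1$ and $q_i=\widetilde q_i=\delta_i\widetilde w_i^-$. By (6.1),

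$$X_{ij}=\widetilde X_{ij}\Big(1+\frac\vartheta{\delta_i}\Big)\Big(1+\frac\vartheta{\delta_j}\Big).$$

Moreover $\widetilde\kappa=\sum_ic_i\omega_i^2/(4\omega_1^2)\geqslant\bar\omega^2/4$, and so $\Gamma(\widetilde w)\leqslant\widetilde\kappa^{-1/2}\leqslant2/\bar\omega$.

Suppose that $\bar\omega=1/2$ and that the smallness assumption of Theorem 6.3 holds. Then Algorithm 1 applied to $\widetilde w$ satisfies the error bound of that theorem with $\Gamma\leqslant4$, and it needs at most $2+\lceil\log_2\log_2(2/\varepsilon)\rceil$ steps. In IEEE double precision this number is $8$.

## 8. Generalizations and future work.

The algorithm of [3] extends to equations whose M-matrix is diagonal plus a matrix of higher rank. We do not know whether a subtraction-free $O(N^2)$ elimination exists in that setting.

The reduction of Section 5 does stop at rank two. It determines the off-diagonal part of an irreducible $S$ from $O(N)$ of its entries. Changing one off-diagonal entry raises the displacement rank by at most one, so in rank three every off-diagonal entry may have to be read. An extension would need a different set of nonnegative parameters.

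The quadratic cost is optimal for the inverse, since there are $N^2$ entries to produce. For a single Loewner system the input has size $O(N)$. Products with Cauchy matrices can be computed in nearly linear time if subtractions are allowed [7], and it remains open whether such a system can be solved exactly with $o(N^2)$ subtraction-free ops.
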